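\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vac}{\operatorname{vac}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
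\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Exact Marchenko--Pastur Inversion and the Local Law of its Complex Eigenvalue Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The characteristic polynomial of a $d$-dimensional covariance matrix has an explicit unbiased estimator whenever the sample size $n$ is at least $d$. Its complex roots are proposed as estimators of the population eigenvalues. For $\frac dn\to c\in(0,1)$ they are shown to fill precisely the planar region on which the Marchenko--Pastur equation cannot be inverted, and to obey a local law down to the scale $\sqrt{\log(n)/n}$. The law is non-asymptotic, uniform in the covariance matrix and not restricted to Gaussian data. Inserting the roots into a test function that is harmonic on this region estimates the corresponding population linear spectral statistic with error $\mathcal O(\log(n)/d)$. Absence of outliers, exact separation and a CLT are also proved. The main tool is an anti-concentration theorem: every linear combination of minors of a sample covariance matrix, of arbitrary orders, lies within a polynomial factor of its Gaussian $L^2$-norm.
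\end{abstract}

\section{Introduction}
Let $Y_1,\dots,Y_n$ be independent centered observations of dimension $d$, whose covariance matrix $\Sigma_n$ has eigenvalues $\lambda_1,\dots,\lambda_d$. A basic task of eigen-inference is to estimate the population linear spectral statistics (PLSS)
\[
L_n(g)=\frac1d\sum_{j=1}^d g(\lambda_j)\ .
\]
If $d$ is proportional to $n$, inserting the sample eigenvalues causes a bias of order one. Deitmar \cite{Deitmar} removes this bias by solving the Marchenko--Pastur equation backwards along a contour, and obtains the error $\mathcal O(n^{\varepsilon-1})$ for holomorphic $g$. The contour must avoid a planar region $\Omega$ around the population spectrum, about which the equation gives no direct information. This raises two questions. Is there a single list of estimated eigenvalues which can be inserted into all such $g$ with an error of order $1/n$? And what does inversion produce inside $\Omega$?

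Both questions are answered here for $d\le n$. On the level of characteristic polynomials, the effect of sampling can be undone exactly in expectation. The resulting polynomial has complex roots $\hat\lambda_1,\dots,\hat\lambda_d$. The main result states that, for every $g\in C_c^2(\C)$ and with high probability,
\[
\Big|\frac1d\sum_{j=1}^d g(\hat\lambda_j)-\int g\,d\mu_n\Big|\le C\,\frac{\log n}{d}\,\|\Delta g\|_{L^1}\ .
\]
Here $\mu_n$ is an explicit probability measure on the closure of $\Omega$, and $C$ does not depend on $\Sigma_n$. If $g$ is harmonic on $\Omega$, then $\int g\,d\mu_n=L_n(g)$. The same $d$ numbers therefore estimate all these statistics and display the region on which $g$ has to be harmonic.

\subsection{Model and notation}
The data matrix is $\bm Y_n=[Y_1,\dots,Y_n]=B_n\bm X_n$, where $B_nB_n^*=\Sigma_n$ and the $(d\times n)$ matrix $\bm X_n$ has independent standardized entries. Write $\bm S_n=\frac1n\bm Y_n\bm Y_n^*$ and $c_n=\frac dn$. Let $H_n$ and $\hat\nu_n$ be the spectral distributions of $\Sigma_n$ and $\bm S_n$, and let $p_n(z)=\det(z-\Sigma_n)$.

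For a measure $H$ on $\R$ set
\[
s_H(z)=\int\frac{dH(\lambda)}{\lambda-z}\quad\text{and}\quad V_H(z)=\int\log|z-\lambda|\,dH(\lambda)\ .
\]
The sum of the principal $(k\times k)$ minors of a matrix $M$ is $e_k(M)$, and $(n)_k=n(n-1)\cdots(n-k+1)$. Planar Lebesgue measure is written $d^2z$. The value of a constant $C$ may change from line to line.

\subsection{The Marchenko--Pastur law and its exact inversion}
For a probability measure $H$ with compact support in $(0,\infty)$ and $c\in(0,1]$ define
\[
\rho_{H,c}(z)=c\int\frac{\lambda^2}{|z-\lambda|^2}\,dH(\lambda)\ ,\qquad
\tau_{H,c}(z)=1-c-czs_H(z)\ ,\qquad \Phi_{H,c}(z)=z\,\tau_{H,c}(z)\ .
\]
Let $\nu$ be the Marchenko--Pastur distribution belonging to $(H,c)$, and let $\nu_n$ be the one belonging to $(H_n,c_n)$. The Marchenko--Pastur equation states that
\begin{equation}\label{eq:MP}
\tau_{H,c}(z)\,s_\nu\big(\Phi_{H,c}(z)\big)=s_H(z)\quad\text{for all non-real $z$ with }\rho_{H,c}(z)<1\ ,
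\end{equation}
see Lemma 1.3 and Remark 1.6 of \cite{Deitmar}. It does not involve the values of $s_H$ on the bounded open set
\[
\Omega_{H,c}=\{z\in\C\mid\rho_{H,c}(z)>1\}\ ,
\]
which will be called the \emph{blind region}. Write $\rho_n$, $\tau_n$, $\Phi_n$ and $\Omega_n$ when $(H,c)=(H_n,c_n)$.

\begin{definition}[Complex eigenvalue estimators]
For $d\le n$ let $\hat\lambda_1,\dots,\hat\lambda_d\in\C$ be the roots of
\[
\hat p_n(z)=\sum_{k=0}^d(-1)^k\,\frac{n^k}{(n)_k}\,e_k(\bm S_n)\,z^{d-k}\ ,
\]
and define the \emph{plug-in estimator} $\hat L_n(g)=\frac1d\sum_{j=1}^dg(\hat\lambda_j)$.
\end{definition}

The next lemma is essentially classical, compare \cite{vdV} for (a) and \cite{Marcus} for transforms as in (b). In the language of \cite{MSS}, the polynomial $\hat p_n$ is the finite free multiplicative deconvolution of $\det(z-\bm S_n)$ by a Laguerre polynomial.

\begin{lemma}[Exact inversion]\label{lem:exact}
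Let $d\le n$.
\begin{itemize}
\item[a)] If $Y_1,\dots,Y_n$ are independent with $\E[Y_iY_i^*]=\Sigma_n$, then $\E[\hat p_n(z)]=p_n(z)$ for all $z\in\C$.
\item[b)] With $f_n(z,t)=t^{n-d}e^{-nt}\det(tz-\bm S_n)$ one has
\begin{equation}\label{eq:laplace}
\hat p_n(z)=\frac{n^{n+1}}{n!}\int_0^\infty f_n(z,t)\,dt\ .
\end{equation}
\end{itemize}
\end{lemma}

After the substitution $t=1-c_n-c_nzs$, the saddle point equation of \eqref{eq:laplace} reads
\[
zs+1=\int\frac{x}{x-(1-c_n-c_nzs)z}\,d\hat\nu_n(x)\ .
\]
This is the equation which defines the Stieltjes transform estimator of \cite{Deitmar}. The polynomial $\hat p_n$ thus extends that construction to the whole plane.

\subsection{Overview of the literature}
\subsubsection{Eigen-inference}
El Karoui \cite{ElKaroui} and Ledoit and Wolf \cite{LW} construct consistent estimators of $H_n$ by numerical optimization. Moment methods are developed in \cite{BCY,KV}, and contour integral estimators for separated clusters of eigenvalues in \cite{Mestre}. Question 1.3 of \cite{CGKV} asks for an estimated covariance matrix whose linear spectral statistics have accuracy $1/n$. The present paper answers a variant of this question, with complex eigenvalues and harmonic test functions.

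The closest result is Corollary 2.10 of \cite{Deitmar}. It gives the rate $n^{\varepsilon-1}$ for bounded $\|\Sigma_n\|$ and convergent $H_n$. The image of the contour under the estimated map $\Phi$ must keep a fixed distance from the sample eigenvalues and from the unobserved support of $\nu_n$. Unlike the results below, it also covers $d>n$.

\subsubsection{Zeros of transformed characteristic polynomials}
The idea that deconvolution turns a real spectrum into a planar cloud, whose distribution can be read off from a second moment, is due to Hall and Ho \cite{HH}. They conjectured, among other things, that the heat flow carries the characteristic polynomial of a GUE matrix to a polynomial whose zeros follow the circular law. Assiotis \cite{Assiotis} proved cases of their conjectures for Gaussian ensembles. Hall and Vu \cite{HV} treated polynomials whose limiting zero distribution has a Lipschitz Cauchy transform. These results concern weak convergence of zero distributions. Theorem~\ref{thm:local} is a local law for a non-Gaussian model, and the method also gives a local form of the GUE statement (Corollary~\ref{cor:heat}). The additive analogue of $\Omega_{H,c}$ carries a Brown measure computed in \cite{HoZhong}.

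\subsubsection{Local laws and anti-concentration}
Local circular laws such as \cite{BYY,AEK} are proved by Hermitization, which expresses a determinant through singular values. No such representation with independent entries is available for $\hat p_n(z)$, which is an alternating sum of minors of all orders. For Gaussian data, the Carbery--Wright inequality \cite{CW} determines $\log|\hat p_n(z)|$ only up to an error of order $d$, which is the size of the main term. Theorem~\ref{thm:minors} reduces this error to $\log n$. Its proof reveals one column at a time, as is done for determinants in \cite{NV} and for permanents in \cite{TV}. Outside the blind region, the use of tightness of a normalized characteristic polynomial follows \cite{BCG}.

\subsection{Organization of the paper}
Section~\ref{sec:main} states the results on the estimators $\hat\lambda_j$. Section~\ref{sec:minors} states and proves the theorem on minors, from which Section~\ref{sec:local} derives the local law. Section~\ref{sec:outer} treats the roots outside the blind region. Lemmas~\ref{lem:exact}, \ref{lem:mu} and~\ref{lem:poly} are proved in the appendix.

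\section{Main results}\label{sec:main}

\begin{assumption}[Main assumptions]
Let $n\ge2$ and $d\le n$.
\begin{enumerate}[label=(A\arabic*)]
\item The $(d\times d)$ matrix $B_n$ is deterministic and invertible. The entries of $\bm X_n$ are independent and centered, with variance one and finite fourth moments. Either $B_n$ and $\bm X_n$ are real ($\beta=1$), or the entries of $\bm X_n$ have independent real and imaginary parts of variance $\frac12$ ($\beta=2$).
\item The entries of $\bm X_n$, or their real and imaginary parts if $\beta=2$, have Lebesgue densities and sixteenth moments bounded by a constant $\kappa$.
\item The matrices $\bm X_n$ are the upper left corners of one infinite i.i.d.\ array. Further, $c_n\to c_\infty\in(0,1]$ and $H_n\Rightarrow H_\infty$, and there is a compact set $J\subset(0,\infty)$ with $\max_j\dist(\lambda_j,J)\to0$.
\end{enumerate}
\end{assumption}

\begin{remark}[Discussion of assumptions]
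The local law uses only (A1) and (A2). It needs no bound on $\|\Sigma_n\|$ and no regularity of $H_n$. Bounded densities are also assumed in \cite{AEK}, and the local law for discrete entries is left open. Theorem~\ref{thm:outer} uses (A1) and (A3) instead and does cover discrete entries.

The condition $d\le n$ is necessary for an analogue of Lemma~\ref{lem:exact}(a). Along a mixture $(1-s)P_0+sP_1$ of two centered laws, the mean of a statistic is a polynomial of degree at most $n$ in $s$, while the determinant of the covariance matrix can have degree $d$.
\end{remark}

\subsection{The local law for the complex eigenvalue estimators}
With $N=N(z,u,\lambda)=u\lambda^2+(1-u)|z-\lambda|^2$ define
\begin{equation}\label{eq:U}
U_{H,c}(z)=\frac12\sup_{0<u<1}\Big\{\Big(\frac1c-1\Big)\log(1-u)+\int\log N(z,u,\lambda)\,dH(\lambda)\Big\}\ .
\end{equation}

\begin{lemma}[The root distribution]\label{lem:mu}
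Let $H$ have compact support in $(0,\infty)$ and let $c\in(0,1]$.
\begin{itemize}
\item[a)] The function $U_{H,c}$ is continuous and subharmonic. It is strictly larger than $V_H$ on $\Omega_{H,c}$ and equal to $V_H$ elsewhere. Hence $\mu_{H,c}=\frac1{2\pi}\Delta U_{H,c}$ is a probability measure on the closure of $\Omega_{H,c}$.
\item[b)] Let $c<1$. For $z\in\Omega_{H,c}$ there is a unique $u\in(0,1)$ with $c\int\lambda^2N^{-1}dH=1$. With $m_k=\int\lambda^kN^{-2}dH$, the measure $\mu_{H,c}$ has on $\Omega_{H,c}$ the strictly positive density
\[
\frac1\pi\Big(u(1-u)\,m_2+\frac{(1-u)^2\,|zm_2-m_3|^2}{m_4-1/c}\Big)\ .
\]
\item[c)] Under (A3) it holds that $\mu_{H_n,c_n}\Rightarrow\mu_{H_\infty,c_\infty}$.
\end{itemize}
\end{lemma}

For example, if $H=\delta_1$ and $c<1$, then the blind region is the disc $|z-1|<\sqrt c$ and the density is $\frac{1-c}{\pi c}(1-|z-1|^2)^{-2}$. Up to a shift, this is the limiting eigenvalue distribution of truncated Haar unitary matrices \cite{ZS}.

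Write $U_n=U_{H_n,c_n}$ and $\mu_n=\mu_{H_n,c_n}$.

\begin{theorem}[Local law]\label{thm:local}
Suppose (A1) and (A2) hold. There is a constant $C$, depending only on $\kappa$, such that for all $x\ge0$, $z\in\C$ and $g\in C_c^2(\C)$
\begin{align}
\bP\Big(\big|\log|\hat p_n(z)|-d\,U_n(z)\big|>C(\log n+x)\Big)&\le e^{-x}\ ,\label{eq:pointwise}\\
\bP\Big(\Big|\hat L_n(g)-\int g\,d\mu_n\Big|>C\,\frac{\log n+x}{d}\,\|\Delta g\|_{L^1}\Big)&\le e^{-x}\ .\label{eq:local}
\end{align}
\end{theorem}

\begin{remark}[Scale and sharpness]
The norm $\|\Delta g\|_{L^1}$ does not change when $g$ is rescaled to a disc of radius $\eta$. Where $\mu_n$ has a density of order one, \eqref{eq:local} is therefore informative for all $\eta\gg\sqrt{\log(n)/d}$. This is the typical distance between roots, up to the factor $\sqrt{\log n}$. The bounds hold equally at the boundary of $\Omega_n$ and at its singular points.

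The order $\log n$ in \eqref{eq:pointwise} cannot be improved. For complex Gaussian data with $d=n$ and $\Sigma_n=\Id$ one has $U_n(0)=0$, and $n!\,|\hat p_n(0)|$ is a product of independent Gamma variables with shapes $1,\dots,n$. Thus $\log|\hat p_n(0)|=-\frac12\log n+\mathcal O_\bP(\sqrt{\log n})$.
\end{remark}

\subsection{Inference of population linear spectral statistics}

\begin{corollary}[Error of the plug-in estimator]\label{cor:plugin}
Suppose (A1) and (A2) hold and let $g\in C_c^2(\C)$. With probability at least $1-e^{-x}$,
\[
\Big|\hat L_n(g)-L_n(g)-\frac1{2\pi}\int_{\Omega_n}(U_n-V_{H_n})\,\Delta g\;d^2z\Big|\le C\,\frac{\log n+x}{d}\,\|\Delta g\|_{L^1}\ .
\]
In particular, if $g$ is harmonic on $\Omega_n$, then the right-hand side bounds $|\hat L_n(g)-L_n(g)|$.
\end{corollary}

No analytic continuation of $g$ beyond the blind region is required, and $g$ may depend on $n$. The weight $U_n-V_{H_n}$ is positive on all of $\Omega_n$, so no open part of $\Omega_n$ can be omitted from the harmonicity condition without admitting a bias.

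\subsection{Absence of outliers and a CLT}
Under (A3), define the compact set $\cK=J\cup\{z\mid\rho_{H_\infty,c_\infty}(z)\ge1\}$.

\begin{theorem}[Absence of outliers and exact separation]\label{thm:outer}
Suppose (A1) and (A3) hold.
\begin{itemize}
\item[a)] Almost surely, $\max_j\dist(\hat\lambda_j,\cK)\to0$.
\item[b)] For every $x\in(0,\infty)\setminus\cK$ it holds almost surely for all large $n$ that
\[
\#\{j\mid\Re\hat\lambda_j>x\}=\#\{j\mid\lambda_j>x\}\ .
\]
\item[c)] If a measurable function $g:\C\to\C$ is holomorphic near $\cK$, then there is a $C>0$ with
\[
\limsup_{n\to\infty}\bP\big(d\,|\hat L_n(g)-L_n(g)|>x\big)\le Ce^{-x/C}\quad\text{for all }x\ge0\ .
\]
\end{itemize}
\end{theorem}

In particular, a population spike of multiplicity $m$ at an isolated point of $\cK$ is the limit of exactly $m$ roots. Together with the local law, the theorem shows that the blind region can be read off from the data.

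\begin{corollary}[The roots recover the blind region]\label{cor:region}
Suppose (A1)--(A3) hold. Then $\frac1d\sum_j\delta_{\hat\lambda_j}\Rightarrow\mu_{H_\infty,c_\infty}$ almost surely. If $c_\infty<1$ and $J=\supp(H_\infty)$, then the set $\{\hat\lambda_1,\dots,\hat\lambda_d\}$ almost surely converges to the closure of $\Omega_{H_\infty,c_\infty}$ in the Hausdorff distance.
\end{corollary}

\begin{corollary}[CLT for the plug-in estimator]\label{cor:clt}
Suppose (A1) and (A3) hold and $\E|(\bm X_n)_{1,1}|^4=4-\beta$, as is the case for Gaussian data. Let $g$ be as in Theorem~\ref{thm:outer}(c) with $g(\bar z)=\overline{g(z)}$. Then $d\,(\hat L_n(g)-L_n(g))$ converges in distribution to a Gaussian variable with mean and variance
\[
\frac1{2\pi i\beta}\oint_\gamma g\,\frac{\Phi_{H_\infty,c_\infty}''}{\Phi_{H_\infty,c_\infty}'}\,dz
\qquad\text{and}\qquad
\frac2\beta\sum_{k=1}^\infty\frac{c_\infty^k}{k}\int\big(x_1\cdots x_k\;g'[x_1,\dots,x_k]\big)^2\,dH_\infty^{\otimes k}(x)\ .
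\]
Here $\gamma$ is a cycle which surrounds $\cK$ once and is null-homologous in the open set on which $g$ is holomorphic, and $g'[x_1,\dots,x_k]$ is the divided difference of $g'$.
\end{corollary}

\section{Anti-concentration of linear combinations of minors}\label{sec:minors}
In this section $d\ge1$ and $n\ge2$ are arbitrary. Consider a function of a $(d\times n)$ matrix $\bm X$ of the form
\begin{equation}\label{eq:Q}
Q(\bm X)=\sum_{\substack{I,I'\subset\{1,\dots,d\}\\|I|=|I'|}}\alpha_{I,I'}\det\big((\bm X\bm X^*)_{I,I'}\big)
\end{equation}
with arbitrary complex coefficients, where the empty minor equals one. Let $\|Q\|_\cN^2$ be the second moment of $Q$ when the entries of $\bm X$ are independent standard normal, real for $\beta=1$ and complex for $\beta=2$.

\begin{theorem}[Linear combinations of minors]\label{thm:minors}
Let the entries of $\bm X$ be as in (A1) and (A2), and let $\theta=\frac1{500}$. There is a constant $C$, depending only on $\kappa$, such that every $Q$ of the form \eqref{eq:Q} with $\|Q\|_\cN=1$ satisfies
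\[
\E|Q(\bm X)|^2\le n^C\qquad\text{and}\qquad\E|Q(\bm X)|^{-\theta}\le n^C\ .
\]
\end{theorem}

Since $C$ does not depend on $d$, one may let $d\to\infty$. This gives a local form of Conjecture 2.4 of \cite{HH} at time one.

\begin{corollary}[Local circular law under the heat flow]\label{cor:heat}
Let $W$ be an $(n\times n)$ GUE matrix with entries of variance $\frac1n$. Then \eqref{eq:local} holds with $d=n$ and an absolute constant $C$, if the $\hat\lambda_j$ are replaced by the zeros of $\exp(\frac1{2n}\partial_z^2)\det(z-W)$ and $\mu_n$ by the uniform distribution on the unit disc.
\end{corollary}

The following dimension-free bounds will be applied to a single column of $\bm X$.

\begin{lemma}[Polynomials of low degree]\label{lem:poly}
Let $y_1,\dots,y_r$ be independent real variables with mean zero and variance one, whose densities and sixteenth moments are bounded by $\kappa'$. The following bounds hold with $C=C(\kappa')$.
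\begin{itemize}
\item[a)] One has $\Var(y_j^2)\ge1/C$. Every real polynomial $P(y)$ of degree at most four satisfies $\|P\|_{L^4}\le C\|P\|_{L^1}$ and $\Var(P)\le C\,\E|\nabla P|^2$.
\item[b)] If $Z\ne0$ is a sum of squares of real polynomials of degree at most two, then $\E[Z^{-\theta}]\le C\,(\E Z)^{-\theta}$.
\end{itemize}
\end{lemma}

The proof of Theorem~\ref{thm:minors} follows the Gaussian $L^2$-norm of $Q$ in the columns that have not yet been revealed. The decisive step is (vi). Because minors are antisymmetric, revealing one of $m$ remaining columns changes this norm by a factor of only $1+\mathcal O(m^{-1/2})$, whatever the coefficients are.

\subsection{Proof of Theorem~\ref{thm:minors}}
Steps (i)--(v) use only (A1), except where (A2) is mentioned.
\begin{itemize}
\item[i)] \textit{Exterior algebra}:\\
Let $\cF$ be the complex Hilbert space with orthonormal basis $(v_{I,I'})$, indexed by all pairs of subsets of $\{1,\dots,d\}$. Let $\cF_k$ be spanned by the $v_{I,I'}$ with $|I|=|I'|=k$. Set
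\[
a_jv_{I,I'}=(-1)^{\#\{i\in I\mid i<j\}}\,v_{I\setminus\{j\},I'}\ \text{ if }j\in I\ ,\qquad a_jv_{I,I'}=0\ \text{ otherwise},
\]
and let $b_j$ act in the same way on the second index. The operators $a_j,a_j^*$ commute with the operators $b_l,b_l^*$. Moreover
\[
a_ja_l=-a_la_j\quad\text{and}\quad a_j^*a_l+a_la_j^*=\delta_{jl}\ ,
\]
and likewise for the $b_j$. The operator $a(h)=\sum_jh_ja_j$ thus satisfies $a(h)^2=0$ and $a(h)^*a(h)+a(h)a(h)^*=|h|^2$. Also, $\sum_ja_j^*a_j$ multiplies $v_{I,I'}$ by $|I|$. Consequently
\begin{equation}\label{eq:pauli}
\|a(h)\|\le|h|\qquad\text{and}\qquad\sum_j\|a_j\Psi\|^2=k\|\Psi\|^2\ \text{ for }\Psi\in\cF_k\ ,
\end{equation}
and the same holds for $b$.

\item[ii)] \textit{Expansion in centered columns}:\\
For a $(d\times d)$ matrix $M$ let $D(M)=\sum_{j,l}M_{jl}a_jb_l$. These operators commute with each other and map $\cF_k$ to $\cF_{k-1}$. Let $\vac(\Psi)$ be the coefficient of $v_{\emptyset,\emptyset}$ in $\Psi$. The Leibniz formula gives $\vac(D(M)^kv_{I,I'})=k!\det M_{I,I'}$ for $|I|=|I'|=k$. With $\alpha=\sum\alpha_{I,I'}v_{I,I'}$ it follows that
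\[
Q=\vac\big(e^{D(\bm X\bm X^*)}\alpha\big)\ .
\]
Let $X_1,\dots,X_n$ be the columns of $\bm X$ and put $\xi_i=X_iX_i^*-\Id$. The operator $D(X_iX_i^*)=a(X_i)b(\bar X_i)$ has square zero, so $e^{D(\bm X\bm X^*)}=\prod_i(1+D(\Id)+D(\xi_i))$. Expanding the product gives
\begin{equation}\label{eq:hoeffding}
Q=\sum_{A\subset\{1,\dots,n\}}\vac\Big(\prod_{i\in A}D(\xi_i)\,\Psi_{|A|}\Big)\ ,
\end{equation}
where $\Psi_k$ is the $\cF_k$-component of $(1+D(\Id))^{n-k}\alpha$.

\item[iii)] \textit{A reduction in the real case}:\\
Let $R=\sum_jb_j^*a_j$. The relations in (i) give
\begin{equation}\label{eq:R}
D(M)R-RD(M)=\sum_{j,l}M_{jl}a_ja_l\ ,\qquad R^*R=\sum_ja_j^*a_j-\sum_{j,l}(a_jb_l)^*a_lb_j\ .
\end{equation}
For symmetric $M$ the first expression vanishes. Exchanging $a$ and $b$ shows that $D(M)$ then also commutes with $R^*$, and hence with the orthogonal projection $\Pi$ onto $\ker R$. This projection preserves each $\cF_k$ and fixes $v_{\emptyset,\emptyset}$. If $\beta=1$, replacing $\alpha$ by $\Pi\alpha$ therefore does not change $Q$.

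Put $\cG_k=\cF_k\cap\ker R$ if $\beta=1$, and $\cG_k=\cF_k$ if $\beta=2$. In both cases one may now assume $\Psi_k\in\cG_k$, and $D(\xi_i)$ maps $\cG_k$ to $\cG_{k-1}$.

\item[iv)] \textit{The second moment for one column}:\\
Let $x$ be a column of $\bm X$, let $\xi=xx^*-\Id$, and let $\Psi\in\cG_k$ be deterministic. The diagonal entries of $\xi$ are uncorrelated with each other and with the off-diagonal entries, so
\begin{align*}
\E\|D(\xi)\Psi\|^2={}&\sum_{j\ne l}\Big(\|a_jb_l\Psi\|^2+(2-\beta)\langle a_jb_l\Psi,a_lb_j\Psi\rangle\Big)\\
&+\sum_j\Var(|x_j|^2)\,\|a_jb_j\Psi\|^2\ .
\end{align*}
In the Gaussian case $\Var(|x_j|^2)=3-\beta$, and the second sum supplies exactly the terms $j=l$ of the first. By \eqref{eq:pauli} and \eqref{eq:R}, the total is then $k(k+2-\beta)\|\Psi\|^2$.

In general let $\kappa_4=\max_{j,i}|\Var(|\bm X_{j,i}|^2)-(3-\beta)|$. Since $\sum_j\|a_jb_j\Psi\|^2\le k\|\Psi\|^2$,
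\begin{equation}\label{eq:onecolumn}
\Big|\E\|D(\xi)\Psi\|^2-k(k+2-\beta)\|\Psi\|^2\Big|\le\kappa_4\,k\,\|\Psi\|^2\ .
\end{equation}
The first sum is the second moment of the off-diagonal part, hence non-negative, and it does not depend on the law of $x$. Under (A2), Lemma~\ref{lem:poly}(a) thus shows that $\E\|D(\xi)\Psi\|^2$ is at least $1/C$ times its Gaussian value.

\item[v)] \textit{Revealing the columns}:\\
Set $\Psi_k^{(n)}=\Psi_k$ and, for $m=n,\dots,1$,
\[
\Psi_k^{(m-1)}=\Psi_k^{(m)}+D(\xi_m)\Psi_{k+1}^{(m)}\in\cG_k\qquad(0\le k\le m-1)\ .
\]
By induction, \eqref{eq:hoeffding} remains true with $A\subset\{1,\dots,m\}$ and $\Psi^{(m)}_{|A|}$. With $w_k=k!\,(k+2-\beta)!$ define
\[
M_m=\sum_{k=0}^m\binom mk w_k\,\|\Psi_k^{(m)}\|^2\ .
\]
Then $M_0=|Q|^2$, and $M_m$ depends only on $X_{m+1},\dots,X_n$. Let $\E_m$ and $\Var_m$ denote mean and variance with respect to $X_m$ alone. For $1\le k\le m$ the weights satisfy
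\begin{equation}\label{eq:weights}
w_k=k(k+2-\beta)\,w_{k-1}\qquad\text{and}\qquad\binom{m-1}{k-1}w_{k-1}\,k\le\frac1m\binom mkw_k\ .
\end{equation}
Since $\xi_m$ is centered,
\[
\E_mM_{m-1}=\sum_{k=0}^{m-1}\binom{m-1}kw_k\|\Psi_k^{(m)}\|^2+\sum_{k=1}^m\binom{m-1}{k-1}w_{k-1}\,\E_m\|D(\xi_m)\Psi_k^{(m)}\|^2\ .
\]
Pascal's rule, \eqref{eq:onecolumn} and \eqref{eq:weights} now yield
\begin{equation}\label{eq:mean}
|\E_mM_{m-1}-M_m|\le\frac{\kappa_4}m\,M_m\ .
\end{equation}
For Gaussian entries $\kappa_4=0$, so the deterministic number $M_n$ equals $\|Q\|_\cN^2=1$. Under (A2), iterating \eqref{eq:mean} gives $\E|Q|^2\le\prod_{m\le n}(1+\kappa_4/m)\le n^C$, which is the first assertion. The last sentence of (iv) also gives $\E_mM_{m-1}\ge M_m/C$.

\item[vi)] \textit{The variance of one step}:\\
Fix $X_{m+1},\dots,X_n$ with $M_m>0$ and write $x=X_m$. The ratio $Z=M_{m-1}/M_m$ is a sum of squares of real quadratic polynomials in the real coordinates of $x$. The derivative of $\Psi_{k-1}^{(m-1)}$ in a unit direction $h$ is
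\[
a(h)b(\bar x)\Psi_k^{(m)}+b(\bar h)a(x)\Psi_k^{(m)}\ .
\]
By \eqref{eq:pauli} its norm is at most $\|b(\bar x)\Psi_k^{(m)}\|+\|a(x)\Psi_k^{(m)}\|$, uniformly in $h$. The Cauchy--Schwarz inequality thus gives $|\nabla Z|^2\le8Z\tilde Z$, where
\[
\tilde Z=\frac1{M_m}\sum_{k=1}^m\binom{m-1}{k-1}w_{k-1}\Big(\|a(x)\Psi_k^{(m)}\|^2+\|b(\bar x)\Psi_k^{(m)}\|^2\Big)\ .
\]
By \eqref{eq:pauli} and \eqref{eq:weights} one has $\E_m\tilde Z\le2/m$. Both $Z$ and $\tilde Z$ are non-negative polynomials of degree at most four, so Lemma~\ref{lem:poly}(a) yields
\[
\Var_m(Z)\le C\,\E_m[Z\tilde Z]\le C\,\E_m[Z]\,\E_m[\tilde Z]\le\frac Cm\ .
\]
With \eqref{eq:mean} and Lemma~\ref{lem:poly}(a) it follows that
\begin{equation}\label{eq:variance}
\E_m(Z-1)^2\le\frac Cm\qquad\text{and}\qquad\E_m(Z-1)^4\le\frac C{m^2}\ .
\end{equation}

\item[vii)] \textit{The negative moment}:\\
By Taylor's formula,
\[
Z^{-\theta/2}\le1-\tfrac\theta2(Z-1)+C(Z-1)^2+Z^{-\theta/2}\,\mathbf 1_{\{Z<1/2\}}\ .
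\]
Lemma~\ref{lem:poly}(b) and $\E_mZ\ge1/C$ give $\E_mZ^{-\theta}\le C$. In particular $M_{m-1}>0$ almost surely. By \eqref{eq:variance}, the event $\{Z<1/2\}$ has conditional probability at most $C/m^2$. The Cauchy--Schwarz inequality therefore bounds the mean of the last term by $C/m$. Together with \eqref{eq:mean} and \eqref{eq:variance} this shows
\[
\E_m\big[M_{m-1}^{-\theta/2}\big]\le\Big(1+\frac Cm\Big)M_m^{-\theta/2}\ .
\]
Iteration gives $\E|Q|^{-\theta}\le\prod_{m\le n}(1+C/m)$, which is bounded by a power of $n$. \qed
\end{itemize}

\section{Proof of the local law}\label{sec:local}
With $T=B_n^*B_n$, the Cauchy--Binet formula gives
\[
n^ke_k(\bm S_n)=e_k(T\bm X_n\bm X_n^*)=\sum_{|I|=|I'|=k}\det(T_{I',I})\det\big((\bm X_n\bm X_n^*)_{I,I'}\big)\ .
\]
Thus $\hat p_n(z)$ is of the form \eqref{eq:Q}, and it remains to compute its Gaussian norm.

\begin{lemma}[Second moments]\label{lem:second}
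Suppose (A1) holds and let $A_k(z)=\sum_{|I|=k}\prod_{j\in I}\lambda_j^2\prod_{j\notin I}|z-\lambda_j|^2$. Then
\begin{equation}\label{eq:gaussnorm}
\|\hat p_n(z)\|_\cN^2=\sum_{k=0}^d(k+1)^{2-\beta}\binom nk^{-1}A_k(z)\ .
\end{equation}
If $p_n(z)\neq0$, then for general entries
\begin{equation}\label{eq:outerL2}
\E\Big|\frac{\hat p_n(z)}{p_n(z)}\Big|^2\le\sum_{k=0}^d\big(e(k+1)\big)^{1+\kappa_4}\rho_n(z)^k\ .
\end{equation}
\end{lemma}

\begin{proof}
The summands in \eqref{eq:hoeffding} are the Hoeffding components of $Q=\hat p_n(z)$ with respect to the columns, so they are orthogonal. Apply \eqref{eq:onecolumn} $k$ times. For Gaussian entries, the summands with $|A|=k$ then contribute $\binom nkw_k\|\Psi_k\|^2$ to the second moment. For general entries the contribution is larger by a factor of at most $\prod_{l\le k}(1+\kappa_4/l)\le(e(k+1))^{\kappa_4}$.

By orthogonal or unitary invariance, the Gaussian contributions may be computed with $T=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Writing $\lambda^I=\prod_{j\in I}\lambda_j$, one then has
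\[
\alpha=\sum_I\frac{(-1)^{|I|}\lambda^Iz^{d-|I|}}{(n)_{|I|}}\,v_{I,I}\ ,\qquad Rv_{I,I}=0\ ,\qquad D(\Id)v_{I,I}=\sum_{j\in I}v_{I\setminus\{j\},I\setminus\{j\}}\ .
\]
For $|I|=k$, the coefficient of $v_{I,I}$ in $\Psi_k$ is therefore
\[
\sum_{L\cap I=\emptyset}(n-k)_{|L|}\,\frac{(-1)^{k+|L|}\lambda^I\lambda^Lz^{d-k-|L|}}{(n)_{k+|L|}}=\frac{(-1)^k\lambda^I}{(n)_k}\prod_{j\notin I}(z-\lambda_j)\ .
\]
Hence $\binom nkw_k\|\Psi_k\|^2=(k+1)^{2-\beta}\binom nk^{-1}A_k(z)$, which proves \eqref{eq:gaussnorm}. Maclaurin's inequality, applied to the numbers $\lambda_j^2/|z-\lambda_j|^2$ together with $n-d$ zeros, gives $\binom nk^{-1}A_k(z)\le|p_n(z)|^2\rho_n(z)^k$. This proves \eqref{eq:outerL2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local} and Corollary~\ref{cor:plugin}}\label{sub:prooflocal}
\begin{itemize}
\item[i)] \textit{Identifying the potential}:\\
By \eqref{eq:U} one has $e^{2dU_n(z)}=\sup_{0<u<1}P(u)$, where
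\[
P(u)=(1-u)^{n-d}\prod_{j=1}^dN(z,u,\lambda_j)=\sum_{k=0}^dA_k(z)\,u^k(1-u)^{n-k}\ .
\]
For all $u\in(0,1)$ it holds that
\[
u^k(1-u)^{n-k}\le\binom nk^{-1}=(n+1)\int_0^1v^k(1-v)^{n-k}\,dv\ .
\]
Inserting this into \eqref{eq:gaussnorm} gives $e^{dU_n(z)}\le\|\hat p_n(z)\|_\cN\le(n+1)\,e^{dU_n(z)}$.

\item[ii)] \textit{The pointwise bound}:\\
Let $\mathcal E(z)=\log|\hat p_n(z)|-d\,U_n(z)$. By (i) and Theorem~\ref{thm:minors},
\[
\E e^{\theta|\mathcal E(z)|}\le\E e^{\theta\mathcal E(z)}+\E e^{-\theta\mathcal E(z)}\le n^C
\]
uniformly in $z$. Markov's inequality gives \eqref{eq:pointwise}.

\item[iii)] \textit{Test functions}:\\
Since $\frac1{2\pi}\Delta\log|\hat p_n|$ is the counting measure of the roots,
\[
\hat L_n(g)-\int g\,d\mu_n=\frac1{2\pi d}\int\mathcal E\,\Delta g\;d^2z\ .
\]
For $g\neq0$, Jensen's inequality for the probability density $|\Delta g|/\|\Delta g\|_{L^1}$ and (ii) yield
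\[
\E\exp\Big(\frac{\theta}{\|\Delta g\|_{L^1}}\int|\mathcal E|\,|\Delta g|\;d^2z\Big)\le n^C\ .
\]
Markov's inequality gives \eqref{eq:local}. Finally, $\int g\,d\mu_n-L_n(g)=\frac1{2\pi}\int(U_n-V_{H_n})\Delta g\,d^2z$, and the integrand vanishes outside $\Omega_n$ by Lemma~\ref{lem:mu}(a). This proves the corollary. \qed
\end{itemize}

\subsection{Proof of Corollary~\ref{cor:heat}}
Fix $n$ and $z$, and write $q(W)=\exp(\frac1{2n}\partial_z^2)\det(z-W)$. Let $\bm X$ be a complex standard Gaussian $(d\times n)$ matrix. As $d\to\infty$, the matrix $W_d=(\bm X^*\bm X-d\Id)/\sqrt{dn}$ converges to $W$ in distribution and in all moments. The variable $q(W_d)$ is a linear combination of the $e_k(\bm X^*\bm X)=e_k(\bm X\bm X^*)$, so it is of the form \eqref{eq:Q}. Theorem~\ref{thm:minors} and Fatou's lemma give
\[
\E|q(W)|^{-\theta}\le n^C\big(\E|q(W)|^2\big)^{-\theta/2}\ .
\]
By the second moment identity in Section 3 of \cite{HH}, $\E|q(W)|^2$ equals the second moment of the characteristic polynomial of a complex Ginibre matrix, which is
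\[
\frac{n!}{n^n}\sum_{k=0}^n\frac{(n|z|^2)^k}{k!}\ .
\]
Its logarithm is $n(|z|^2-1)+\mathcal O(\log n)$ for $|z|\le1$ and $2n\log|z|+\mathcal O(\log n)$ for $|z|\ge1$, uniformly in $z$. The main term is $2n$ times the logarithmic potential of the uniform distribution on the unit disc. Steps (ii) and (iii) of Subsection~\ref{sub:prooflocal} now apply unchanged. \qed

\section{The roots outside the blind region}\label{sec:outer}
In this section (A1) and (A3) hold. The symbols $H,c,\nu,\rho,\tau,\Phi,\Omega$ refer to the limiting model. Put $\cU=\C\setminus\cK$ and $F_n=\hat p_n/p_n$. The open set $\cU$ is connected, because $\rho(z)$ decreases with $|\Im z|$. From $\tau(z)=1+c\int\frac\lambda{z-\lambda}\,dH(\lambda)$ one obtains for $z\in\cU$
\begin{equation}\label{eq:basic}
|\tau(z)-1|^2\le c\rho(z)<1\ ,\qquad|\Phi'(z)-1|\le\rho(z)<1\ ,\qquad\Im\Phi(z)=(1-\rho(z))\Im z\ .
\end{equation}
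The matrix $\bm S_n$ has the same eigenvalues as $\frac1nT^{1/2}\bm X_n\bm X_n^*T^{1/2}$, so the following known results apply.
\begin{enumerate}[label=(R\arabic*)]
\item Almost surely $\hat\nu_n\Rightarrow\nu$ and $\limsup\|\bm S_n\|<\infty$. If $c<1$, then also $\liminf\lambda_{\min}(\bm S_n)>0$. See \cite{Silverstein} and Chapter 5 of \cite{BSbook}.
\item Let $x\in(0,\infty)\setminus J$ satisfy $\Phi'(x)>0$. Then there is a neighborhood of $\Phi(x)$ which, almost surely for all large $n$, contains no eigenvalue of $\bm S_n$. For these $n$, the number of eigenvalues of $\bm S_n$ above $\Phi(x)$ equals $\#\{j\mid\lambda_j>x\}$. This combines the description of $\supp(\nu_n)$ in \cite{SC} with the main theorems of \cite{BS98,BS99}.
\end{enumerate}

The integral \eqref{eq:laplace} is easy to evaluate for negative $z$, where its integrand does not oscillate. The proof carries this evaluation to all of $\cU$ by means of \eqref{eq:outerL2} and the two-constants theorem.

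\subsection{Proof of Theorem~\ref{thm:outer}}
Fix a bounded connected open set $O$ whose closure lies in $\cU$ and which contains a non-degenerate compact interval $I_0\subset(-\infty,0)$. An increasing sequence of such sets exhausts $\cU$. Steps (ii)--(v) hold almost surely for all large $n$.
\begin{itemize}
\item[i)] \textit{Upper bound for $F_n$}:\\
On compact subsets of $\cU$ one has $\rho_n\to\rho<1$ uniformly. Thus \eqref{eq:outerL2}, the sub-mean value inequality and the maximum principle near $\infty$ give
\begin{equation}\label{eq:tight}
\limsup_{n\to\infty}\E\sup_{z\in L}|F_n(z)|^2<\infty\quad\text{for every compact }L\subset\cU\cup\{\infty\}\ .
\end{equation}
By the Borel--Cantelli lemma, $\sup_O|F_n|\le n$ holds almost surely for all large $n$.

\item[ii)] \textit{The saddle point}:\\
Every compact subset of the open set $\Phi(\cU)$ is eventually free of sample eigenvalues. Indeed, by \eqref{eq:basic} the map $\Phi$ sends non-real points to non-real points and negative points to negative points. Positive points of $\cU$ are covered by (R2). The point $0$ lies in $\cU$ only if $c=\rho(0)<1$, and it is then covered by (R1). Hence $s_{\hat\nu_n}\to s_\nu$ locally uniformly on $\Phi(\cU)$, and \eqref{eq:MP} extends to $\cU$ by continuity.

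It follows that
\[
h_n(z,t):=\frac{\partial_tf_n(z,t)}{nf_n(z,t)}=\frac{1-c_n}t-c_nz\,s_{\hat\nu_n}(tz)-1\ \longrightarrow\ h(z,t):=\frac{1-c}t-cz\,s_\nu(tz)-1
\]
uniformly for $z\in O$ and $t$ in a disc of fixed small radius around $\tau(z)$. Equation \eqref{eq:MP} gives $h(z,\tau(z))=0$. The quotient $(h+1)/z$ depends only on $tz$ and takes the value $1/z$ at $tz=\Phi(z)$. Differentiating this identity gives $\partial_th(z,\tau(z))=-1/\Phi'(z)$, which extends to $z=0$ by continuity.

After shrinking the radius, Rouch\'e's theorem shows that $h_n(z,\cdot)$ has exactly one zero $\hat\tau_n(z)$ in the disc. It is holomorphic in $z$ and converges uniformly to $\tau(z)$. Since $\Re\Phi'>0$, the principal root $\omega_n(z)=(-\partial_th_n(z,\hat\tau_n(z)))^{-1/2}$ is holomorphic and converges uniformly to $\Phi'(z)^{1/2}$.

\item[iii)] \textit{The local integral}:\\
Taylor's formula gives, uniformly in $z\in O$ and for small real $s$,
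\begin{equation}\label{eq:taylor}
f_n(z,\hat\tau_n+s\omega_n)=f_n(z,\hat\tau_n)\exp\big(-ns^2/2+\mathcal O(n|s|^3)\big)\ .
\end{equation}
Choose $\delta>0$ such that the error term is at most $ns^2/4$ in modulus for $|s|\le\delta$. Define the holomorphic function
\[
q_n(z)=\frac{n^{n+1}}{n!}\int_{-\delta}^\delta f_n\big(z,\hat\tau_n(z)+s\omega_n(z)\big)\,\omega_n(z)\,ds\ .
\]
By \eqref{eq:taylor} and Stirling's formula, uniformly on $O$,
\begin{equation}\label{eq:qn}
q_n=(1+o(1))\;\omega_n\,\hat\tau_n^{\,n-d}\,e^{n(1-\hat\tau_n)}\det(z\hat\tau_n-\bm S_n)\ .
\end{equation}
On $\cU$ one has the identity
\begin{equation}\label{eq:potential}
1-\Re\tau(z)+(1-c)\log|\tau(z)|+cV_\nu(\Phi(z))=cV_H(z)\ .
\end{equation}
Indeed, applying $2\partial_z$ to the left-hand side gives $h(z,\tau)\tau'-c\tau s_\nu(\Phi)=-cs_H$. The right-hand side has the same derivative, and the difference of the two sides vanishes at infinity. Combining \eqref{eq:qn} and \eqref{eq:potential} shows
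\begin{equation}\label{eq:subexp}
\sup_{z\in O}\Big|\frac1n\log\Big|\frac{q_n(z)}{p_n(z)}\Big|\Big|\longrightarrow0\ .
\end{equation}

\item[iv)] \textit{Continuation from the negative axis}:\\
For $z\in I_0$ the function $t\mapsto(-1)^df_n(z,t)$ is positive and log-concave on $(0,\infty)$. The point $\hat\tau_n(z)$ is real by uniqueness, and $\hat\tau_n(z)$ and $\omega_n(z)$ are positive. By \eqref{eq:taylor} and log-concavity,
\[
|f_n(z,\hat\tau_n+s\omega_n)|\le|f_n(z,\hat\tau_n)|\,e^{-n\delta|s|/4}
\]
whenever $|s|\ge\delta$ and $\hat\tau_n+s\omega_n>0$. With \eqref{eq:laplace} this gives $|\hat p_n-q_n|\le Ce^{-n\delta^2/4}|q_n|$ on $I_0$.

Consider the subharmonic function $\frac1n\log|(\hat p_n-q_n)/p_n|$ on $O$. By (i) and \eqref{eq:subexp} it is at most $o(1)$ on $O$ and at most $-\delta^2/4+o(1)$ on $I_0$. The harmonic measure of $I_0$ in $O\setminus I_0$, extended by one on $I_0$, has a positive lower bound on each compact subset of $O$. By the two-constants theorem, the function is therefore eventually below a negative constant on each such subset. A second use of \eqref{eq:subexp} yields
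\begin{equation}\label{eq:ratio}
\hat p_n/q_n\longrightarrow1\quad\text{locally uniformly on }O\ .
\end{equation}

\item[v)] \textit{Proof of (a) and (b)}:\\
By \eqref{eq:qn} and \eqref{eq:ratio}, every compact subset of $\cU$ is eventually free of roots. The functions $\omega_n$ and $\hat\tau_n$ have positive real parts, and $z\hat\tau_n\to\Phi$. For a closed curve $\gamma$ in $\cU$, the winding number of $\hat p_n\circ\gamma$ around zero is thus eventually the sum of the winding numbers of $\Phi\circ\gamma$ around the sample eigenvalues.

For a large circle $|z|=r$ this sum is $d$. All roots therefore lie inside the circle, and (a) follows. For (b), let $\gamma$ be the boundary of $\{|z|<r,\ \Re z>x\}$, which lies in $\cU$. By \eqref{eq:basic}, the curve $\Phi\circ\gamma$ runs from $\Phi(r)$ to $\Phi(x)$ in the upper half plane and returns in the lower one. The number of roots with real part above $x$ is hence the number of sample eigenvalues above $\Phi(x)$, and (R2) gives (b).

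\item[vi)] \textit{Proof of (c)}:\\
Let $\gamma\subset\cU$ be a cycle as in Corollary~\ref{cor:clt}. By (a), almost surely for all large $n$,
\begin{equation}\label{eq:argument}
d\,\big(\hat L_n(g)-L_n(g)\big)=\frac1{2\pi i}\oint_\gamma g\,\frac{F_n'}{F_n}\,dz\ .
\end{equation}
Choose a connected open subset $O'$ of the Riemann sphere which contains $\gamma$ and $\infty$ and whose closure avoids $\cK$. Put $m_n=\sup_{O'}|F_n|$. Eventually $\log(m_n/|F_n|)$ is a non-negative harmonic function on $O'$ with value $\log m_n$ at $\infty$. Harnack's inequality and the gradient estimate for harmonic functions give $\sup_\gamma|F_n'/F_n|\le C\log m_n$ with a deterministic $C$. Now (c) follows from \eqref{eq:tight} and Markov's inequality. \qed
\end{itemize}

\subsection{Proof of Corollary~\ref{cor:region}}
Weak convergence follows from \eqref{eq:local} with $x=2\log n$, the Borel--Cantelli lemma and Lemma~\ref{lem:mu}(c). For $c<1$, Lemma~\ref{lem:mu}(b) then shows that every point in the closure of $\Omega$ is a limit of roots. By Theorem~\ref{thm:outer}(a) it remains to check that $\cK$ lies in this closure when $J=\supp(H)$.

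Off $J$ the function $\rho$ is strictly subharmonic and has no local maximum. Every $z\notin J$ with $\rho(z)\geq1$ is therefore a limit of points of $\Omega$. If a real $x$ lies outside the closure of $\Omega$, then $\rho\le1$ near $x$ and hence $|\Im s_H(z)|\le C|\Im z|$ near $x$. Stieltjes inversion gives $x\notin\supp(H)$. \qed

\subsection{Proof of Corollary~\ref{cor:clt}}
\begin{itemize}
\item[i)] \textit{The limiting function}:\\
For $z\in\cU$ the function $r_z(\lambda)=\lambda/(z-\lambda)$ has squared norm $\rho(z)<1$ in $L^2(cH)$. Apply a real isonormal Gaussian process on $\bigoplus_{k\ge1}L^2(cH)^{\otimes k}$, extended complex linearly, to the vector $(\sqrt{2/(\beta k)}\,r_z^{\otimes k})_{k\ge1}$. This defines a centered Gaussian holomorphic function $G$ on $\cU$ with $G(\bar z)=\overline{G(z)}$ and
\[
\Gamma(z_1,z_2):=\E[G(z_1)G(z_2)]=-\frac2\beta\log\Big(1-c\int r_{z_1}r_{z_2}\,dH\Big)=-\frac2\beta\log\frac{\Phi(z_1)-\Phi(z_2)}{z_1-z_2}\ .
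\]

\item[ii)] \textit{Convergence on the negative axis}:\\
Let $\underline s(\zeta)=cs_\nu(\zeta)-(1-c)/\zeta$. By Lemma 1.1 of \cite{BS04} and Cauchy's formula, the process $d\,(s_{\hat\nu_n}-s_{\nu_n})(\zeta)$ converges in distribution, uniformly for large $|\zeta|$, to a Gaussian process with covariance
\[
\frac2\beta\Big(\frac{\underline s'(\zeta_1)\,\underline s'(\zeta_2)}{(\underline s(\zeta_1)-\underline s(\zeta_2))^2}-\frac1{(\zeta_1-\zeta_2)^2}\Big)\ .
\]
Let $z<0$ with $|z|$ large. Then $h_n(z,\tau_n(z))=-c_nz\,(s_{\hat\nu_n}-s_{\nu_n})(\Phi_n(z))=\mathcal O_\bP(1/n)$, so $\hat\tau_n(z)-\tau_n(z)=\mathcal O_\bP(1/n)$. By \eqref{eq:taylor} one may replace $\hat\tau_n$ by $\tau_n$ in \eqref{eq:qn}. With \eqref{eq:ratio}, and with \eqref{eq:potential} for $(H_n,c_n)$, this gives
\[
\log F_n(z)=d\,(V_{\hat\nu_n}-V_{\nu_n})(\Phi_n(z))+\tfrac12\log\Phi'(z)+o_\bP(1)\ .
\]
These variables thus have jointly Gaussian limits. Integrating the above covariance from infinity in both arguments and using $\underline s(\Phi(z))=-1/z$ shows that the limits have covariance $\Gamma$. Lemma~\ref{lem:exact}(a) gives $\E F_n(z)=1$, and $F_n(z)$ is uniformly integrable by \eqref{eq:tight}. The limiting mean of $\log F_n(z)$ is therefore $-\frac12\Gamma(z,z)=\frac1\beta\log\Phi'(z)$.

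\item[iii)] \textit{Conclusion}:\\
Choose $O$ to contain $\gamma$ and an interval on which (ii) holds. By \eqref{eq:tight} and Montel's theorem, $(F_n)$ is tight in the space of holomorphic functions on $O$. By (ii) and the identity theorem it converges in distribution to $(\Phi')^{1/\beta}e^G$, which has no zeros. The right-hand side of \eqref{eq:argument} thus converges in distribution to
\[
\frac1{2\pi i\beta}\oint_\gamma g\,\frac{\Phi''}{\Phi'}\,dz-\frac1{2\pi i}\oint_\gamma g'\,G\,dz\ .
\]
The variance follows from $\frac1{2\pi i}\oint_\gamma g'(z)\prod_{l\le k}r_z(x_l)\,dz=x_1\cdots x_k\,g'[x_1,\dots,x_k]$. \qed
\end{itemize}

\appendix
\section{Proofs of introductory and auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:exact}}
The Cauchy--Binet formula gives $n^ke_k(\bm S_n)=\sum_{|I|=|A|=k}|\det(\bm Y_n)_{I,A}|^2$. Expanding the determinant and its conjugate, independence of the columns yields $\E|\det(\bm Y_n)_{I,A}|^2=k!\det(\Sigma_n)_{I,I}$. Hence $n^k\,\E e_k(\bm S_n)=(n)_k\,e_k(\Sigma_n)$, which is (a). For (b), expand $\det(tz-\bm S_n)$ in powers of $tz$ and use $\int_0^\infty t^{n-k}e^{-nt}dt=(n-k)!/n^{n-k+1}$. \qed

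\subsection{Proof of Lemma~\ref{lem:mu}}
Let $\psi(z,u)$ be the expression in braces in \eqref{eq:U}.
\begin{itemize}
\item[i)] \textit{Proof of (a) and (c)}:\\
For $u'=\delta+(1-2\delta)u$ one has $u'\ge(1-2\delta)u$ and $1-u'\ge(1-2\delta)(1-u)$. Hence $\psi(z,u')\ge\psi(z,u)+\frac1c\log(1-2\delta)$. Restricting the supremum in \eqref{eq:U} to $[\delta,1-\delta]$ thus changes it by $\mathcal O(\delta/c)$, uniformly in $z$ and $H$. On this range $\psi$ is jointly continuous and subharmonic in $z$, and under (A3) it converges locally uniformly. Therefore $U_{H,c}$ is continuous and subharmonic, and $U_n\to U_{H_\infty,c_\infty}$ locally uniformly.

The function $\psi$ is concave in $u$, with
\begin{equation}\label{eq:psiu}
\partial_u\psi=\frac1{1-u}\Big(\int\frac{\lambda^2}N\,dH-\frac1c\Big)\ .
\end{equation}
The quotient $N/(1-u)$ decreases to $|z-\lambda|^2$ as $u\searrow0$. By monotone convergence, $\psi\to2V_H(z)$ and $\partial_u\psi\to(\rho_{H,c}(z)-1)/c$. Concavity gives $U_{H,c}(z)=V_H(z)$ if $\rho_{H,c}(z)\le1$, and $U_{H,c}(z)>V_H(z)$ otherwise.

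As in the proof of Corollary~\ref{cor:region}, the support of $H$ lies in the closure of $\Omega_{H,c}$, so $U_{H,c}$ is harmonic outside this closure. Since $U_{H,c}(z)=\log|z|+o(1)$ at infinity, $\mu_{H,c}$ has mass one. This proves (a), and (c) follows from the convergence of $U_n$.

\item[ii)] \textit{Proof of (b)}:\\
For $c<1$ one has $\partial_u^2\psi<0$, and $\psi\to-\infty$ as $u\nearrow1$. For $z\in\Omega_{H,c}$ the supremum is thus attained at the unique zero $u\in(0,1)$ of \eqref{eq:psiu}, which is smooth in $z$. Implicit differentiation gives
\[
2\Delta U_{H,c}=\Delta_z\psi+\frac{|\nabla_z\partial_u\psi|^2}{-\partial_u^2\psi}\ .
\]
At the maximizer one computes
\[
\Delta_z\psi=4u(1-u)m_2>0\ ,\qquad|\nabla_z\partial_u\psi|=2|zm_2-m_3|\ ,\qquad-\partial_u^2\psi=\frac{m_4-1/c}{(1-u)^2}>0\ .
\]
Division by $4\pi$ gives the stated density. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:poly}}
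\begin{itemize}
\item[i)] \textit{Proof of (a)}:\\
Let $f$ be a polynomial in one variable of degree at most four, whose coefficient vector has norm one. The moment bound gives $\|f(y_j)\|_{L^4}\le C$. The Lebesgue measure of $\{y\in[-2,2]\mid|f(y)|\le s\}$ tends to zero as $s\to0$, uniformly in $f$. As $\bP(|y_j|\le2)\ge\frac34$, the density bound gives $\|f(y_j)\|_{L^2}\ge1/C$. Both norms are thus equivalent to the coefficient norm.

This gives $\Var(y_j^2)\ge1/C$ and $\Var f(y_j)\le C\,\E f'(y_j)^2$ for every $f$ of degree at most four. The Efron--Stein inequality then gives $\Var(P)\le C\,\E|\nabla P|^2$.

It also shows that the orthonormal polynomials $\phi_{j,1},\dots,\phi_{j,4}$ of $y_j$ have bounded $L^4$-norms. Write
\[
P-\E P=\sum_j\sum_{l=1}^4\phi_{j,l}(y_j)\,P_{j,l}(y_1,\dots,y_{j-1})
\]
with $\deg P_{j,l}<\deg P$. The inequalities of Burkholder and Minkowski give $\|P-\E P\|_{L^4}^2\le C\sum_{j,l}\|P_{j,l}\|_{L^4}^2$. Since $\sum_{j,l}\|P_{j,l}\|_{L^2}^2=\Var(P)$, induction on the degree yields $\|P\|_{L^4}\le C\|P\|_{L^2}$. H\"older's inequality $\|P\|_{L^2}\le\|P\|_{L^1}^{1/3}\|P\|_{L^4}^{2/3}$ completes (a).

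\item[ii)] \textit{Small ball bound for sums}:\\
From now on $t>0$ is assumed to be small, since the bounds are otherwise trivial. Let $f(y)=ay^2+by$ with $|a|+|b|=1$, and let $v\in\R$. If $|a|\ge t^{1/2}$, then the set $\{|f-v|\le t\}$ has Lebesgue measure at most $3t^{1/4}$. Otherwise $|f'|\ge\frac14$ on the interval $|y|\le t^{-1/2}/8$, whose complement has probability at most $64t$. In both cases $\bP(|f(y_j)-v|\le t)\le Ct^{1/4}$.

Now let $S=\sum_jf_j(y_j)$ with $\deg f_j\le2$ and $\Var(S)=\sigma^2>0$. If some summand has standard deviation at least $t^{1/2}\sigma$, apply the last bound to it, conditionally on the others. If not, apply the Berry--Esseen theorem, whose error is at most $Ct^{1/2}$ by (a). This proves
\begin{equation}\label{eq:smallsum}
\sup_{v\in\R}\bP(|S-v|\le t\sigma)\le Ct^{1/8}\ .
\end{equation}

\item[iii)] \textit{Sums of squares}:\\
Let $Z=\sum_lq_l^2$ with non-zero $q_l\in L^2$. Then $Z/\E Z$ is a convex combination of the variables $q_l^2/\E q_l^2$. For $s>0$, convexity gives
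\begin{equation}\label{eq:convex}
\E\big[(Z/\E Z)^{-s}\big]\le\max_l\E\big[(q_l^2/\E q_l^2)^{-s}\big]\ .
\end{equation}
As $2\theta<\frac1{128}$, part (b) follows once $\bP(|q|\le t)\le Ct^{1/128}$ is shown for every real polynomial $q$ of degree at most two with $\E q^2=1$.

\item[iv)] \textit{Small ball bound for quadratic polynomials}:\\
Write $q=S+\sum_{j<l}A_{jl}y_jy_l$, with $S$ a sum as in (ii) and $A$ symmetric. With $\eta^2=\sum_{j<l}A_{jl}^2$ one has $\E S^2+\eta^2=1$.

Suppose $\eta\le t^{1/2}$. Chebyshev's inequality gives $\bP(|q|\le t)\le\bP(|S|\le2t^{1/4})+t^{1/2}$. If $S$ has standard deviation at least $t^{1/8}$, then \eqref{eq:smallsum} bounds this by $Ct^{1/64}$. Otherwise $|\E S|\ge\frac12$, and Chebyshev's inequality bounds it by $Ct^{1/4}$.

Suppose $\eta>t^{1/2}$. Averaging over all bipartitions yields an index set $I$ with $\sum_{j\in I,\,l\notin I}A_{jl}^2\ge\eta^2/2$. Let $y'$ be an independent copy of $y$, and put
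\[
\ell_j=\sum_{l\notin I}A_{jl}(y_l-y_l')\ ,\qquad Z'=\sum_{j\in I}\ell_j^2\ .
\]
The following decoupling is that of \cite{CTV}. By two applications of the Cauchy--Schwarz inequality, $\bP(|q|\le t)^4$ is at most the probability that $|q|\le t$ holds at all four points obtained by choosing $y$ or $y'$ separately on $I$ and on its complement. The alternating sum of these four values is $\sum_{j\in I}\ell_j(y_j-y_j')$. Applying \eqref{eq:smallsum} to the variables $(y_j)_{j\in I}$, conditionally on all others, gives
\[
\bP(|q|\le t)^4\le\E\min\big\{1,\,C(t/\sqrt{Z'})^{1/8}\big\}\le Ct^{1/16}\,\E\big[(Z')^{-1/32}\big]\ .
\]
By \eqref{eq:smallsum} for the $\ell_j$ and \eqref{eq:convex}, the last mean is at most $C(\E Z')^{-1/32}\le C\eta^{-1/16}$. Hence $\bP(|q|\le t)^4\le Ct^{1/32}$, as required. \qed
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AEK} J.~Alt, L.~Erd\H{o}s and T.~Kr\"uger. Local inhomogeneous circular law. \emph{Ann. Appl. Probab.} 28 (2018).
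\bibitem{Assiotis} T.~Assiotis. On the heat flow conjecture for random matrices. arXiv:2608.05185 (2026).
\bibitem{BCY} Z.~Bai, J.~Chen and J.~Yao. On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. \emph{Aust. N. Z. J. Stat.} 52 (2010).
\bibitem{BS98} Z.~Bai and J.~W.~Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 26 (1998).
\bibitem{BS99} Z.~Bai and J.~W.~Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.} 27 (1999).
\bibitem{BS04} Z.~Bai and J.~W.~Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32 (2004).
\bibitem{BSbook} Z.~Bai and J.~W.~Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, second edition. Springer (2010).
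\bibitem{BCG} C.~Bordenave, D.~Chafa\"i and D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182 (2022).
\bibitem{BYY} P.~Bourgade, H.-T.~Yau and J.~Yin. Local circular law for random matrices. \emph{Probab. Theory Related Fields} 159 (2014).
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001).
\bibitem{CGKV} R.~Chhaibi, F.~Gamboa, S.~Kammoun and M.~Velasco. Estimation of large covariance matrices via free deconvolution: computational and statistical aspects. arXiv:2305.05646 (2023).
\bibitem{CTV} K.~Costello, T.~Tao and V.~Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135 (2006).
\bibitem{Deitmar} B.~Deitmar. Estimation of population linear spectral statistics by Marchenko--Pastur inversion. arXiv:2504.03390 (2025).
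\bibitem{ElKaroui} N.~El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. \emph{Ann. Statist.} 36 (2008).
\bibitem{HH} B.~C.~Hall and C.-W.~Ho. The heat flow conjecture for random matrices. arXiv:2202.09660 (2022).
\bibitem{HV} B.~C.~Hall and T.~Vu. Heat flow on polynomials: a proof of the heat flow conjecture and universality. arXiv:2612.39626 (2026).
\bibitem{HoZhong} C.-W.~Ho and P.~Zhong. Brown measures of free circular and multiplicative Brownian motions with self-adjoint and unitary initial conditions. \emph{J. Eur. Math. Soc.} 25 (2023).
\bibitem{KV} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45 (2017).
\bibitem{LW} O.~Ledoit and M.~Wolf. Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. \emph{J. Multivariate Anal.} 139 (2015).
\bibitem{Marcus} A.~W.~Marcus. Polynomial convolutions and (finite) free probability. arXiv:2108.07054 (2021).
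\bibitem{MSS} A.~W.~Marcus, D.~A.~Spielman and N.~Srivastava. Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields} 182 (2022).
\bibitem{Mestre} X.~Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54 (2008).
\bibitem{NV} H.~H.~Nguyen and V.~Vu. Random matrices: law of the determinant. \emph{Ann. Probab.} 42 (2014).
\bibitem{Silverstein} J.~W.~Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55 (1995).
\bibitem{SC} J.~W.~Silverstein and S.-I.~Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54 (1995).
\bibitem{TV} T.~Tao and V.~Vu. On the permanent of random Bernoulli matrices. \emph{Adv. Math.} 220 (2009).
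\bibitem{vdV} H.~R.~van der Vaart. A note on Wilks' internal scatter. \emph{Ann. Math. Statist.} 36 (1965).
\bibitem{ZS} K.~\.Zyczkowski and H.-J.~Sommers. Truncations of random unitary matrices. \emph{J. Phys. A} 33 (2000).
\end{thebibliography}

\end{document}
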